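\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\newcommand{\tx}{\tilde{x}}

\title{$k$-SVRG: A Short Convergence Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$-SVRG method of Raj and Stich is a variance reduced gradient method with adjustable memory. Its analysis rests on eight auxiliary lemmas and on lengthy parameter calculations.

We give short proofs of all three convergence theorems, for the full stated ranges of step sizes. Linear convergence of $k$-SVRG-V2 reduces to one lemma and one line of algebra. The original argument for $k$-SVRG-V1 overlooks a dependence between the snapshot point and the sampled indices, and we close this gap with a stability estimate. On non-convex problems a single lemma suffices. It also improves the constant and lifts the restriction on the length of the inner loop.
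\end{abstract}

\section{Introduction}
The subject of this note is the finite sum problem
\begin{align}
\min_{x\in\R^d} f(x)\,, \qquad f(x):=\frac1n\sum_{i=1}^n f_i(x)\,, \label{eq:problem}
\end{align}
in which every $f_i$ is $L$-smooth, that is, has an $L$-Lipschitz gradient.

\citet{rs} introduced $k$-SVRG for this problem and stated three theorems about it. The first two give linear convergence of the variants V2 and V1 when $f$ is strongly convex. The third gives convergence of V2 to stationary points without convexity. We prove all three from two textbook inequalities for smooth functions. They keep their original numbers 1, 2 and 5.

\begin{table}[t]
\centering\small
\begin{tabular}{|l p{6.5cm} p{5.3cm}|}
\hline
result & proof of \citet{rs} & proof in this note\\
\hline\hline
Theorem 1 (V2) & three lemmas; two parameter conditions, treated by series expansions & Lemma~\ref{lem:loop} and one line\\
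Theorem 2 (V1) & the same lemmas; two further conditions; one step fails (Example~\ref{ex:dependence}) & Lemmas~\ref{lem:loop} and~\ref{lem:stability}\\
Theorem 5 (non-convex) & five lemmas; time dependent Lyapunov function; explicit rate for $\ell=\frac32n^{1/3}$ & Lemma~\ref{lem:nonconvex} and summation; explicit rate for every $\ell\le n$\\
\hline
\end{tabular}
\caption{Structure of the proofs. Here $\ell$ is the length of the inner loop.}
\label{tab:compare}
\end{table}

\subsection{SVRG, SAGA and $k$-SVRG}
All three methods correct a stochastic gradient with gradients taken at earlier \emph{snapshot points}. \textbf{SVRG} \citep{jz} uses a common snapshot point for all components, and renewing it costs a pass over the data. \textbf{SAGA} \citep{saga} stores one gradient per component. \textbf{$k$-SVRG} moves a block of about $n/k$ components to a common new snapshot point every $\ell=\lceil n/k\rceil$ steps. Thus the iterate changes in every step, and the memory only once per block. Reconciling these two time scales takes up much of the original analysis.

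\subsection{Contributions}
Table~\ref{tab:compare} compares the proofs. The differences are as follows.
\begin{itemize}
\item For V2, we weight the Lyapunov function so that the loop length cancels. No estimate of the contraction factor is needed, and the step size condition appears directly as the sign of a coefficient.
\item For V1, an identity used in the original proof is false. We show that the theorem nevertheless holds with its stated step size. This takes one ingredient that the original proof does not have.
\item For non-convex problems, we sum the error bounds instead of building a Lyapunov function. The constant improves from $15$ to $8$, and every $\ell\le n$ is allowed. Raj and Stich had suggested that their restriction on $\ell$ could be relaxed.
\end{itemize}

\paragraph{Outline.}
Section~\ref{sec:idea} explains the idea and Section~\ref{sec:algorithm} recalls the method. Section~\ref{sec:theory} states the results, which are proved in full in Appendices~\ref{app:convex} and~\ref{app:nonconvex}. Appendix~\ref{app:examples} contains two examples, on which the proofs do not depend.

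\subsection{Related Work}
The family of Lyapunov functions and the single step estimates for convex problems come from \citet{hofmann}, who build on \citet{saga}. The closest later work that we know is that of \citet{sebbouh}. They study the case in which all snapshot points are renewed together, and obtain the factor $\max\{(1-\eta\mu)^\ell,\frac12\}$. Their Lyapunov function already has a weight proportional to the geometric sum $S$ defined below. We combine such a weight with the identity~\eqref{eq:key} to treat partial renewals. Short analyses are also known for single loop methods \citep{kovalev,zhu}, where no block is renewed at an averaged point.

Our treatment of V1 borrows from the theory of algorithmic stability. \citet{hardt} exploit that gradient steps are non-expansive, and \citet{leiying} pass from stability in mean square to function values by smoothness. Centering at a conditional mean is familiar from the Efron--Stein inequality. \citet{lwy} study the stability of SVRG when a data point is replaced, in order to bound the generalization error. Here the data are fixed and one sampled index varies.

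On non-convex problems we track the distance to the snapshot points, as \citet{reddi} and \citet{rs} do. Summing error bounds along a run is a common device; see for instance \citet{sarah}.

\section{$k$-SVRG: An Inner Loop as a Single Step}\label{sec:idea}
Let $\eta>0$ be the step size and $\mu\ge0$ the strong convexity parameter. All our results have $\eta\mu<1$. Set
\[
\rho:=1-\eta\mu\,,\qquad S:=\sum_{t=0}^{\ell-1}\rho^t\le\ell\,,\qquad w_t:=\frac{\rho^{\ell-1-t}}{S}\quad(0\le t<\ell)\,.
\]
The weights $w_t$ are positive, non-decreasing and sum to one. Moreover,
\begin{align}
\rho^\ell=1-\eta\mu S\,. \label{eq:key}
\end{align}
So the contraction that we want from $\ell$ steps of size $\eta$ is exactly that of one step of size $\eta S$. The progress and the noise of an inner loop carry the same factor $\eta S$. If the memory term is given this factor as well, it can be divided out, and for V2 the remaining inequality does not involve $\ell$.

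\subsection{Notation}
Superscripts $m$ count outer loops and subscripts $t$ count inner steps. We omit $m$ when a single outer loop is considered. Sums over $t$ run from $0$ to $\ell-1$, and $[n]:=\{1,\dots,n\}$. A finite run has finitely many outcomes, so all expectations exist.

\section{The Algorithm}\label{sec:algorithm}
Fix $\ell,q\in[n]$. Outer loop $m$ starts from a point $x_0=x^m$ and vectors $\alpha_1,\dots,\alpha_n$ with mean $\bar\alpha$. It draws $i_0,\dots,i_{\ell-1}$ independently and uniformly from $[n]$, and computes
\[
v_t:=\nabla f_{i_t}(x_t)-\alpha_{i_t}+\bar\alpha\,,\qquad x_{t+1}:=x_t-\eta v_t\,,\qquad \tx:=\sum_t w_tx_t\,,\qquad x^{m+1}:=x_\ell\,.
\]
Given the past, $v_t$ has mean $\nabla f(x_t)$. At the end of the loop, each index $i$ in a set $\Phi$ receives the snapshot point $\theta_i:=\tx$ and the vector $\alpha_i:=\nabla f_i(\tx)$. The other indices keep their values. There are two choices of $\Phi$.
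\begin{description}
\item[V1] $\Phi=\{i_0,\dots,i_{\ell-1}\}$.
\item[V2($q$)] $\Phi$ is a uniform $q$-element subset of $[n]$, independent of all other draws.
\end{description}

\section{Theoretical Analysis}\label{sec:theory}
We use two standard facts \citep[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}. For an $L$-smooth function $\phi$ and all $x,y\in\R^d$,
\begin{align}
\phi(x)-\phi(y)-\lin{\nabla\phi(y),x-y}&\le\tfrac L2\norm{x-y}^2\,, \label{eq:upper}\\
\phi(x)-\phi(y)-\lin{\nabla\phi(y),x-y}&\ge\tfrac1{2L}\norm{\nabla\phi(x)-\nabla\phi(y)}^2\quad\text{if $\phi$ is convex.} \label{eq:lower}
\end{align}
The theorems are stated for general $L$. \emph{In the lemmas and proofs we take $L=1$.} This loses nothing, since replacing $(f_i,\alpha_i,\mu,\eta)$ by $(f_i/L,\alpha_i/L,\mu/L,L\eta)$ preserves the iterates and gives equivalent statements. (In Theorem~\ref{thm:nonconvex}, $\gamma$ becomes $\gamma/L$.)

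\subsection{Strongly Convex Problems}
Here every $f_i$ is convex, and $f$ is $\mu$-strongly convex with $\mu>0$ and minimizer $x^\star$. The functions
\[
h_i(x):=f_i(x)-f_i(x^\star)-\lin{\nabla f_i(x^\star),x-x^\star}
\]
have mean $f^\delta:=f-f(x^\star)$, and $\norm{\nabla h_i}^2\le2Lh_i$ by~\eqref{eq:lower}. We write $\E_m$ for the expectation given everything before outer loop $m$.

\paragraph{Lyapunov Function.}
Take any numbers $H_i^0\ge\norm{\alpha_i^0-\nabla f_i(x^\star)}^2$. Raj and Stich use equality, with $\alpha_i^0=0$. Put $H_i^{m+1}:=2Lh_i(\tx)$ for $i\in\Phi$, and $H_i^{m+1}:=H_i^m$ otherwise. Then $H_i^m\ge\norm{\alpha_i^m-\nabla f_i(x^\star)}^2$ for all $m$. With $H^m:=\frac1n\sum_iH_i^m$ and a constant $\sigma\in[0,1]$ that is free to be chosen, their Lyapunov function is
\[
\cL^m:=\norm{x^m-x^\star}^2+\frac{\eta n}{L}\,\sigma H^m\,.
\]

\paragraph{Convergence Results.}
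Both variants contract this function by the same factor.

\begin{theorem}\label{thm:v2}
For $k$-SVRG-V2$(q)$ with $q\ge\frac\ell3$ and $\eta\le\frac1{3(\mu n+2L)}$, the choice $\sigma=\frac S{3q}\in(0,1]$ gives
\[
\E_m\cL^{m+1}\le(1-\eta\mu)^\ell\cL^m\,.
\]
\end{theorem}

\begin{theorem}\label{thm:v1}
Let $a:=1-\frac{\ell-1}{2n}$. For $k$-SVRG-V1 with $\eta\le\frac{2a}{5(\mu n+2L)}$, the choice $\sigma=\frac25\rho^{\ell-1}\in(0,1]$ gives
\[
\E_m\cL^{m+1}\le(1-\eta\mu)^\ell\cL^m\,.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
By Lemma~\ref{lem:loop} below, it suffices to show that one number $B$ is not positive. For V2 this is immediate, because $\Phi$ is independent of $\tx$. For V1, Lemma~\ref{lem:stability} takes the place of independence. The complete proofs are in Appendix~\ref{app:convex}.
\end{proof}

\begin{remark}[Convergence rate]
In both cases $\E\norm{x^m-x^\star}^2\le(1-\eta\mu)^{\ell m}\cL^0$. With the largest permitted step size, this is at most $\epsilon\cL^0$ after $O((n+L/\mu)\log\frac1\epsilon)$ inner steps.
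\end{remark}

\begin{remark}[Relation to the original statements]
Raj and Stich do not list convexity of the $f_i$ as a hypothesis. Their proofs use it, and both theorems fail without it (Example~\ref{ex:convexity}). Their statements leave $\sigma\in[0,1]$ unspecified. Our values differ from those in their appendix, which can exceed one. Their Theorem~2 also displays the bound $\frac1{5(\mu n+2L)}$, which is covered here since $a>\frac12$.
\end{remark}

To state the two lemmas, fix an outer loop, write $H=H^m$, and let
\[
A_t:=2\,\E_m f^\delta(x_t)\,,\qquad V_t:=\E_m\norm{v_t}^2\,,\qquad A:=\sum_tw_tA_t\,,\qquad V:=\sum_tw_tV_t\,.
\]
Jensen's inequality gives $2\,\E_mf^\delta(\tx)\le A$.

\begin{lemma}\label{lem:loop}
For both variants, $\sqrt{V_t}\le\sqrt{A_t}+\sqrt H$ and $\E_m\cL^{m+1}-\rho^\ell\cL^m\le\eta S\cdot B$, where
\begin{align}
B:=\eta V-A+\sigma\eta\mu nH+\frac\sigma S\,\E_m\sum_{i\in\Phi}\big(2h_i(\tx)-H_i\big)\,. \label{eq:B}
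\end{align}
\end{lemma}

The second lemma is needed only for V1. It limits the effect of one sampled index on the new snapshot point.

\begin{lemma}\label{lem:stability}
Let $\eta\le2$ and $0\le t<\ell$, and put $W_t:=\sum_{s>t}w_s$. Then
\[
2\,\E_mh_{i_t}(\tx)\le\big(\sqrt A+\eta W_t\sqrt{V_t}\big)^2\le\big(1+\tfrac12W_t\big)A+\eta^2\big(W_t^2+2W_t\big)V_t\,.
\]
\end{lemma}

\subsection{Non-convex Problems}
Now the $f_i$ are only $L$-smooth, and $\Delta:=f(x^0)-\inf f$ is finite. We run $M\ge1$ outer loops of V2 with $q=\ell$ and $\mu=0$, starting from $\theta_i^0=x^0$ and $\alpha_i^0=\nabla f_i(x^0)$.

\paragraph{Convergence Results.}
The quantity to be bounded is
\[
G:=\sum_{m=0}^{M-1}G^m\,,\qquad\text{where}\qquad G^m:=\sum_t\E\norm{\nabla f(x_t^m)}^2\,.
\]

\begin{theorem}\label{thm:nonconvex}
\emph{(i)} For all $1\le\ell\le n$ and $\eta\le\frac1{5Ln^{2/3}}$ we have $G\le\frac{25\Delta}{16\eta}$. In particular, $\eta=\frac1{5Ln^{2/3}}$ gives
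\[
G\le8Ln^{2/3}\Delta\,.
\]
\emph{(ii)} Let $\gamma>0$, $2L^2\eta^2\ell^2<1$ and $b:=(1-2L^2\eta^2\ell^2)^{-1}$. Define $c^M:=0$ and, for $0\le m<M$,
\begin{align*}
c^m&:=c^{m+1}\big(1-\tfrac\ell n+\gamma\eta\ell+4b\eta^2L^2\ell^2\big)+2b\eta^2L^3\ell\,,\\
\Gamma^m&:=\eta-b\eta^2L-c^{m+1}\big(\tfrac\eta\gamma+2b\eta^2\ell\big)\,.
\end{align*}
If $\Gamma:=\min_m\Gamma^m>0$, then $G\le\Delta/\Gamma$.
\end{theorem}

\begin{proof}[Proof Sketch]
Both parts follow by summing the estimates of Lemma~\ref{lem:nonconvex} over the outer loops. Part (i) uses the first bound in~\eqref{eq:R}, and part (ii) the second. The complete proof is in Appendix~\ref{app:nonconvex}.
\end{proof}

\begin{remark}[Length of the inner loop]
Part (ii) is the general bound of Raj and Stich. The conditions $b>0$ and $\gamma>0$ are implicit in their proof. From it they deduce $G\le15Ln^{2/3}\Delta$ for $\eta=\frac1{5Ln^{2/3}}$, $\ell=\frac32n^{1/3}$ and $n>15$. Part (i) contains this result, and its proof does not use the sequences $c^m$ and $\Gamma^m$. The restriction on $\ell$ disappears because the noise terms of an inner loop are orthogonal.
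\end{remark}

The proof involves three more quantities:
\[
U^m:=\sum_t\E\norm{v_t^m}^2\,,\qquad D^m:=\frac1n\sum_{i=1}^n\E\norm{x^m-\theta_i^m}^2\,,\qquad R^m:=\max_{0\le s\le t\le\ell}\E\norm{x_t^m-x_s^m}^2\,.
\]
We write $U$, $D$ and $R$ for their sums over $0\le m<M$. Note that $D^0=0$.

\begin{lemma}\label{lem:nonconvex}
For all $\gamma>0$ and $0\le m<M$,
\begin{align}
\eta G&\le\Delta+\tfrac12\eta^2U\,, \label{eq:G}\\
U^m&\le G^m+2\ell(D^m+R^m)\,, \label{eq:U}\\
R^m&\le\eta^2\min\{2\ell G^m+2U^m,\ \ell U^m\}\,, \label{eq:R}\\
D^{m+1}&\le\big(1-\tfrac\ell n+\gamma\eta\ell\big)D^m+\tfrac\eta\gamma G^m+R^m\,. \label{eq:D}
\end{align}
\end{lemma}

\section{Conclusion}
The convergence guarantees of $k$-SVRG follow from three short lemmas once each inner loop is treated as a unit. The same lemmas complete the analysis of V1 and extend the non-convex rate of V2 to every $k$. They do not cover the reshuffled heuristic $k_2$-SVRG, for which Raj and Stich also state no rate.

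\appendix
\section{Proofs for Convex Problems}\label{app:convex}
Throughout this section $L=1$ and $\E=\E_m$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:loop}}]
The vectors $e_i:=\alpha_i-\nabla f_i(x^\star)$ have mean $\bar\alpha$, so $\E\norm{e_{i_t}-\bar\alpha}^2\le\E\norm{e_{i_t}}^2\le H$. Since $i_t$ is independent of $x_t$, also $\E\norm{\nabla h_{i_t}(x_t)}^2\le2\,\E h_{i_t}(x_t)=A_t$. The first claim is now Minkowski's inequality for $v_t=\nabla h_{i_t}(x_t)-(e_{i_t}-\bar\alpha)$.

Strong convexity gives $2\lin{\nabla f(x),x-x^\star}\ge2f^\delta(x)+\mu\norm{x-x^\star}^2$. Expanding the square, we get
\[
\E\norm{x_{t+1}-x^\star}^2-\rho\,\E\norm{x_t-x^\star}^2\le\eta(\eta V_t-A_t)\,.
\]
Multiply by $\rho^{\ell-1-t}=Sw_t$ and sum over $t$:
\[
\E\norm{x^{m+1}-x^\star}^2-\rho^\ell\norm{x^m-x^\star}^2\le\eta S(\eta V-A)\,.
\]
By~\eqref{eq:key}, $H^{m+1}-\rho^\ell H=\eta\mu SH+\frac1n\sum_{i\in\Phi}(2h_i(\tx)-H_i)$. Adding $\eta n\sigma$ times the expectation of this identity proves the second claim.
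\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:v2}}]
Each index lies in $\Phi$ with probability $q/n$, independently of $\tx$. So the expectation in~\eqref{eq:B} equals $q(2\,\E f^\delta(\tx)-H)\le q(A-H)$. With $V\le2A+2H$ and $\sigma=\frac S{3q}\le1$,
\[
B\le2\eta(A+H)-A+\eta\mu nH+\tfrac13(A-H)=\big(2\eta-\tfrac23\big)A+\big(\eta(\mu n+2)-\tfrac13\big)H\le0\,. \qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stability}}]
Let $g:=\nabla f_i(x)-\nabla f_i(y)$. Adding~\eqref{eq:lower} for $(x,y)$ and $(y,x)$ gives $\norm g^2\le\lin{g,x-y}$, hence $\norm{x-y-\eta g}\le\norm{x-y}$. So every inner step $x\mapsto x-\eta(\nabla f_i(x)-\alpha_i+\bar\alpha)$ is $1$-Lipschitz.

Fix all indices except $i_t$, and let $\E'$ be the average over $i_t$. The points $x_0,\dots,x_t$ are then fixed, and each later iterate is a fixed $1$-Lipschitz function of $x_{t+1}$. Thus $\tx=T(x_t-\eta v_t)$ for a fixed $W_t$-Lipschitz map $T$. Put $y:=\E'\tx$. The mean minimizes the mean square distance, so
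\[
\E'\norm{\tx-y}^2\le\E'\norm{\tx-T(x_t)}^2\le\eta^2W_t^2\,\E'\norm{v_t}^2\,.
\]
As $y$ does not depend on $i_t$, we also have $\E'h_{i_t}(y)=f^\delta(y)\le\E'f^\delta(\tx)$. Averaging over the other indices gives
\[
\E\norm{\tx-y}^2\le\eta^2W_t^2V_t\qquad\text{and}\qquad2\,\E h_{i_t}(y)\le A\,.
\]
Finally, \eqref{eq:upper} and $\norm{\nabla h_i}^2\le2h_i$ show that $2h_i(\tx)\le\big(\sqrt{2h_i(y)}+\norm{\tx-y}\big)^2$ for every $i$. Minkowski's inequality yields the first bound. The second follows from $2\eta\sqrt{AV_t}\le\frac12A+2\eta^2V_t$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:v1}}]
With $z:=\eta\mu n$, the hypothesis reads $z+2\eta\le\frac25a$. In particular $\eta\le\frac15$ and $z<a\le1$.

We first collect the terms of~\eqref{eq:B} that contain $H$ or $H_i$. By inclusion--exclusion, each index lies in $\Phi$ with probability at least $\frac\ell n-\binom\ell2\frac1{n^2}=\frac{a\ell}n\ge\frac{aS}n$. So these terms add up to at most $-\sigma(a-z)H$. Bernoulli's inequality $\rho^{\ell-1}\ge1-z$ gives
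\[
\sigma(a-z)\ge\tfrac25(1-z)(a-z)\ge\tfrac25(a-2z)\ge2\eta\,.
\]
Since $h_i\ge0$ and $\sigma/S=\frac25w_0\le\frac25w_t$, it follows that
\begin{align}
B\le\eta V-A-2\eta H+\tfrac25\sum_tw_t\cdot2\,\E h_{i_t}(\tx)\,. \label{eq:B1}
\end{align}

The intervals $[W_t,W_t+w_t]$ tile $[0,1]$. Hence $\sum_tw_tW_t^j\le\int_0^1s^j\,ds=\frac1{j+1}$ for $j\ge1$. The numbers $u_t:=W_t^2+2W_t\in[0,3]$ therefore satisfy
\begin{align}
\sum_tw_tW_t\le\tfrac12\,,\qquad\sum_tw_tu_t\le\tfrac43\,,\qquad\sum_tw_tu_t^2\le\tfrac15+1+\tfrac43=\tfrac{38}{15}\,. \label{eq:moments}
\end{align}
Insert Lemma~\ref{lem:stability} into~\eqref{eq:B1}. By the first of these bounds and $\eta\le\frac15$,
\[
B\le\eta\sum_tw_tr_tV_t-\tfrac12A-2\eta H\,,\qquad\text{where } r_t:=1+\tfrac2{25}u_t\,.
\]
Let $p_t:=\frac{5(25+2u_t)}{75-4u_t}$, so that $\frac25+\frac1{p_t}=\frac1{r_t}$. Lemma~\ref{lem:loop} and the Cauchy--Schwarz inequality give $r_tV_t\le r_t(\sqrt{A_t}+\sqrt H)^2\le\frac52A_t+p_tH$. Moreover,
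\[
p_t=\frac53+\frac{2u_t}9+\frac{8u_t^2}{9(75-4u_t)}\le\frac53+\frac{2u_t}9+\frac{u_t^2}{70}\,,
\]
so $\sum_tw_tp_t\le\frac53+\frac8{27}+\frac{19}{525}<2$ by~\eqref{eq:moments}. Thus $B\le\frac12(5\eta-1)A\le0$.
\end{proof}

\section{Proofs for Non-Convex Problems}\label{app:nonconvex}
Again $L=1$, and $\E$ is now the full expectation.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:nonconvex}}]
By~\eqref{eq:upper}, $\E f(x_{t+1})\le\E f(x_t)-\eta\,\E\norm{\nabla f(x_t)}^2+\frac12\eta^2\E\norm{v_t}^2$. Summing over the whole run gives~\eqref{eq:G}.

Given the past, $\xi_t:=v_t-\nabla f(x_t)$ is $\nabla f_{i_t}(x_t)-\nabla f_{i_t}(\theta_{i_t})$ minus its mean. Therefore
\[
\E\norm{v_t}^2-\E\norm{\nabla f(x_t)}^2=\E\norm{\xi_t}^2\le\frac1n\sum_i\E\norm{x_t-\theta_i}^2\le2R^m+2D^m\,,
\]
and summing over $t$ gives~\eqref{eq:U}.

Next, $x_s-x_t=\eta\sum_{s\le j<t}v_j$, so the second bound in~\eqref{eq:R} is the Cauchy--Schwarz inequality. For the first, split $v_j=\nabla f(x_j)+\xi_j$. The sum of the gradients has second moment at most $\ell G^m$. The $\xi_j$ are martingale differences, so their sum has second moment $\sum_j\E\norm{\xi_j}^2\le U^m$.

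Finally, $x_0-\theta_i$ is known at the start of the loop. Hence
\begin{align*}
\E\norm{x_\ell-\theta_i}^2&=\E\norm{x_0-\theta_i}^2-2\eta\sum_t\E\lin{\nabla f(x_t),x_0-\theta_i}+\E\norm{x_\ell-x_0}^2\\
&\le(1+\gamma\eta\ell)\,\E\norm{x_0-\theta_i}^2+\tfrac\eta\gamma G^m+R^m\,.
\end{align*}
Also $\E\norm{x_\ell-\tx}^2\le R^m$ by Jensen's inequality. Each $\theta_i$ is replaced by $\tx$ with probability $\ell/n$, independently of the run so far. So
\[
D^{m+1}\le\big(1-\tfrac\ell n\big)\big[(1+\gamma\eta\ell)D^m+\tfrac\eta\gamma G^m+R^m\big]+\tfrac\ell nR^m\,,
\]
which implies~\eqref{eq:D}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:nonconvex}}]
(i) Sum~\eqref{eq:D} over $m$ with $\gamma=\frac1{2n\eta}$. Since $D^0=0$, the left side is at least $D$, and we get $\ell D\le4n^2\eta^2G+2nR$. Then~\eqref{eq:U}, \eqref{eq:R} and $\ell\le n$ give
\[
U\le(1+8n^2\eta^2)G+6nR\le(1+20n^2\eta^2)G+12n\eta^2U\,.
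\]
As $12n\eta^2\le\frac{12}{25}<\frac12$, this yields $\frac12\eta U\le(\eta+20n^2\eta^3)G\le\big(\frac15+\frac4{25}\big)G$. Now~\eqref{eq:G} shows $\frac{16}{25}\eta G\le\Delta$.

(ii) By~\eqref{eq:U} and $R^m\le\eta^2\ell U^m$, we have $U^m\le b(G^m+2\ell D^m)$. To match the stated constants we use only the weaker bound $U^m\le2b(G^m+2\ell D^m)$. Then~\eqref{eq:D} becomes
\[
D^{m+1}\le\lambda D^m+\beta G^m\,,\qquad\lambda:=1-\tfrac\ell n+\gamma\eta\ell+4b\eta^2\ell^2>0\,,\qquad\beta:=\tfrac\eta\gamma+2b\eta^2\ell\,.
\]
Since $D^0=0$, we obtain $D\le\beta KG$ with $K:=\sum_{j=0}^{M-2}\lambda^j$. The definition of $c^m$ gives $c^1=2b\eta^2\ell K$. By~\eqref{eq:G},
\[
\Delta\ge\eta G-b\eta^2(G+2\ell D)\ge(\eta-b\eta^2-\beta c^1)\,G=\Gamma^0G\ge\Gamma G\,. \qedhere
\]
\end{proof}

\section{Additional Examples}\label{app:examples}
In both examples $d=L=1$, $x^\star=0$ and $\alpha_i^0=0$.

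\begin{example}[Dependence in V1]\label{ex:dependence}
The V1 part of Lemma~4 of \citet{rs} is equivalent to
\[
\E\sum_{i\in\Phi}h_i(\tx)=\E|\Phi|\cdot\E f^\delta(\tx)\,.
\]
It is derived for a fixed point, which is then replaced by the random point $\tx$. Take $n=3$, $\ell=2$, $x^0=0$, $f_1(x)=\frac12x^2-2x$ and $f_2(x)=f_3(x)=x$. Then $h_1(x)=\frac12x^2$, $h_2=h_3=0$ and $f^\delta(x)=\frac16x^2$. With $s:=\eta w_1$, we have $\tx=2s$ if $i_0=1$, and $\tx=-s$ otherwise. The left side is $\frac13\cdot2s^2+\frac29\cdot\frac12s^2=\frac79s^2$, while the right side is $\frac53\cdot\frac13s^2=\frac59s^2$. So the identity fails even as an upper bound, for every step size.
\end{example}

\begin{example}[Convexity of the components]\label{ex:convexity}
Take $n=2$, $\ell=q=1$, $\mu=\frac1{100}$, $\eta=\frac1{10}$, $x^0=1$, $f_1(x)=\frac12x^2$ and $f_2(x)=(\mu-\frac12)x^2$. Then $f(x)=\frac\mu2x^2$, and the step size conditions of Theorems~\ref{thm:v2} and~\ref{thm:v1} hold. We have $H^0=0$ and $\E H^1=f^\delta(x^0)>0$. For both variants and every $\sigma\ge0$,
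\[
\E\cL^1\ge\E|x^1|^2\ge1-2\eta\mu+\tfrac12\eta^2>1=\cL^0\,.
\]
\end{example}

\end{document}
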